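# Tight Bounds on the Local Maxima of the Held-Out Likelihood in Data-Oriented Parsing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Held-out estimation for Data-Oriented Parsing (DOP) takes tree fragments from one part of a treebank and fits their weights to the other part. The likelihood is not concave, so the Inside-Outside algorithm may stop at a local maximum. This paper determines how bad such a maximum can be. The answer depends on the number $r$ of substitution sites allowed in a fragment.

Consider an arbitrary treebank whose trees have at most $\ell$ nodes. Choose $k$ of its trees at random, at most half of them. Use their fragments with at most $r$ sites, together with all context-free rules, which must also have at most $r$ sites. With high probability, *every* local maximum has two properties. First, if $k\ge(m\ell/\varepsilon)^{O(r/\varepsilon)}$, its log loss is at most $1+\varepsilon$ times that of the best latent-variable PCFG with $m$ states, plus $\varepsilon$. Second, if $k$ exceeds a polynomial of degree $O(r)$ in $\ell$ and the number of nonterminals, its log loss is within a factor $O(r^2)$ of the global optimum, up to a vanishing additive term. The exponent $r/\varepsilon$ and the factor $r^2$ are optimal up to constants for $r\ge2$.

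For fixed $r$ and $\varepsilon$, smoothed Inside-Outside attains the first guarantee in expectation on unseen trees, from any positive initialization, with polynomially many samples and arithmetic operations. Without a bound on the sites, a local maximum can be off by a factor linear in $\ell$, and the global maximum can overfit completely.

*Keywords:* Data-Oriented Parsing, Inside-Outside algorithm, local maxima, held-out estimation

## 1. Motivation

A DOP model [3] builds parse trees from fragments of a treebank. Its weights are hard to estimate because the treebank does not show where one fragment ends and the next begins. The original estimator is inconsistent [10], and maximum likelihood simply reproduces the treebank.

Zollmann and Sima'an [20] proposed taking the fragments from an *extraction corpus* and maximizing the likelihood of a separate *held-out corpus*. They did not pursue this maximization, because the standard method for it, Inside-Outside [1], need not find a global maximum. Instead they replaced each tree by its shortest derivation and proved that the resulting estimator, DOP\*, is consistent.

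This leaves two questions open. The first is whether the local maxima are in fact harmful. The second is whether held-out estimation assigns sensible probabilities to unseen trees. Consistency does not answer the second question, since its proof takes effect only when nearly every tree that one is likely to meet has already been seen.

We answer both. If fragments have a bounded number of substitution sites and the extraction corpus is polynomially large, then all local maxima are provably good, whatever the treebank. Fragments may still be arbitrarily deep. With smoothing and a polynomially larger held-out corpus, the guarantee extends to unseen trees. If all fragments are admitted, local maxima can be arbitrarily bad, and holding data out need not prevent overfitting.

The positive result rests on one observation. The derivative of the likelihood with respect to the weight of a large fragment measures how much the grammar underpredicts that fragment, *even when the weight is zero*. At a local maximum these derivatives are bounded. The grammar must therefore predict large pieces of the trees well, and a few large pieces cover a typical tree.

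Section 2 fixes notation, and Section 3 reviews held-out estimation and earlier work. Section 4 shows that the unrestricted estimator can overfit and defines the restricted one. Section 5 proves the guarantees, and Section 6 gives matching lower bounds. Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

Fix an integer $r\ge1$ and a finite set $\mathcal R$ of context-free rules over $K$ nonterminals. We assume that every nonterminal has a rule, that the start symbol $S$ occurs on no right-hand side, and that no right-hand side has more than $r$ nonterminals. For a binarized treebank one can take $r=2$.

By a *node* we always mean an internal node, that is, an occurrence of a rule. Treebank trees have at most $\ell$ nodes, where $\ell\ge2$. Logarithms are natural unless a base is shown.

A *piece* of a tree is a nonempty connected set of nodes. Its rules form a *fragment* $f$, and we often use the same letter for both. The nonterminal leaves of $f$ are its *(substitution) sites*. We write $|f|$ for the number of nodes and $h(f)$ for the number of sites.

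A *derivation* of a tree or fragment is a partition of its nodes into pieces, called *blocks*. The edges between different blocks are its *cuts*. The blocks themselves form a tree, whose edges are the cuts.

### 2.2. Probabilistic grammars

Let $D\supseteq\mathcal R$ be a finite set of fragments, and let $D_A$ contain those with root label $A$. A *weight assignment* $\pi$ is a probability distribution on each $D_A$, extended by zero outside $D$. Put

$$W_\pi(f)=\sum_{\text{derivations } d \text{ of } f}\ \prod_{g\in d}\pi(g).$$

The DOP probability of a parse tree $t$ is $p_\pi(t)=W_\pi(t)$. The *posterior* of $\pi$ selects a derivation of $t$ with probability proportional to its term in this sum.

A *latent grammar with $m$ states*, or latent-variable PCFG [12], is a PCFG with $m$ nonterminals called states. Each state is labelled by a treebank nonterminal, and there is an initial distribution on the states labelled $S$. We write $G(t)$ for the probability that the generated tree becomes $t$ when states are replaced by their labels. Every DOP model is a latent grammar: take the $K$ nonterminals as states, and add one state for each non-root node of each fragment.

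### 2.3. Elementary inequalities

For $0<\theta\le\frac12$, define

$$z(f)=\theta^{h(f)}(1-\theta)^{|f|-1}.$$

Suppose a tree begins with $f$, and cut each edge between its nodes independently with probability $\theta$. Then $z(f)$ is the probability that the top block is $f$. The case $\theta=\frac12$ is used in [4]. It follows that every random tree, finite or infinite, satisfies

$$\sum_f \mathbb P(\text{the tree begins with } f)\,z(f)\le1. \tag{1}$$

Since $-\log(1-\theta)\le2\theta$, disjoint pieces $f_i$ of a treebank tree with at most $h$ sites in total satisfy

$$\sum_i\log\frac1{z(f_i)}\le h\log\frac1\theta+2\theta\ell. \tag{2}$$

For a latent grammar $G$, let $G_q(f)$ be the probability that the tree generated from state $q$ begins with $f$. Let $G_0(f)$ be the same probability under the initial distribution, and put $w_G(f)=\sum_qG_q(f)$. By (1), we have $\sum_fG_0(f)z(f)\le1$ and $\sum_f w_G(f)z(f)\le m$. If $f_0,\dots,f_j$ is a derivation of $t$ with top block $f_0$, then

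$$G(t)\le G_0(f_0)\prod_{i=1}^jw_G(f_i). \tag{3}$$

To see this, generate the blocks from the top down. Whatever state has been placed at the root of $f_i$, that block is generated correctly with probability at most $w_G(f_i)$.

Finally, for nonnegative numbers $\nu_i$ and $a_i$ with sums $\nu$ and $a$, we use the log-sum inequality in the form

$$\sum_i\nu_i\log\frac{a_i}{\nu_i}\le\nu\log\frac a\nu\le\frac ae. \tag{4}$$

## 3. Overview of Held-Out Estimation

### 3.1. The held-out likelihood

A treebank is a finite sequence of trees. It is split uniformly at random into an extraction corpus $\mathrm{EC}$ of $k$ trees and a held-out corpus $\mathrm{HC}$ of $n$ trees. Let $\mathcal E$ be the set of all fragments occurring in $\mathrm{EC}$. Every subfragment of a member of $\mathcal E$ is again in $\mathcal E$. The *held-out loss* of $\pi$ is

$$L(\pi)=\frac1n\sum_{t\in\mathrm{HC}}\log\frac1{p_\pi(t)},$$

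and $L(G)$ is defined in the same way. A *local maximum* of the likelihood is a weight assignment at which $L$ is finite and locally minimal. For a distribution $P$ on trees, $L_P(\pi)$ and $L_P(G)$ denote the expected losses on a tree drawn from $P$.

The problem posed in [20] is to maximize the likelihood of the derivable held-out trees over all weights on $\mathcal E$.

### 3.2. Earlier work

Poor local maxima of Inside-Outside have long been observed in experiments [5], and maximizing the likelihood of a grammar with hidden derivations is NP-hard in general [6]. Global analyses of EM have concentrated on Gaussian mixtures, where both positive results [2, 17] and arbitrarily bad local maxima [9] are known. For DOP, the theoretical discussion has centred on bias and consistency [10, 20, 21]. We know of no earlier approximation guarantee for all local maxima of the held-out likelihood.

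Latent grammars can be learned by spectral methods if the data come from such a grammar and certain singular values are large [7]. Without such conditions, learning even hidden Markov models to small total variation distance is as hard as learning noisy parities [13]. Guarantees on the loss per symbol are easier to obtain. They are known for Lempel-Ziv coding [18], grammar-based tree compressors [8], short-window predictors [15], and unigram models over suitably built tokenizers [14]. Each of these results analyses a specially constructed code or predictor. Ours concerns all local maxima of a given nonconcave objective.

Several of our tools have earlier sources. Comparing phrase frequencies with a finite-state model goes back to Ziv and Lempel [18], and parsing one sample by phrases of another to Ziv and Merhav [19]. Conditions on the gradient of the likelihood are classical for mixtures, where the problem is concave [11]. Limiting the number of sites was used by Sima'an [16] to make DOP grammars smaller. The step that joins these ideas, Claims 2 and 3 below, is new as far as we know.

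## 4. Held-Out Estimation with Few Substitution Sites

### 4.1. All fragments and overfitting

The purpose of the split in [20] is to prevent overfitting. With all fragments it can fail to do so, at every splitting ratio.

**Theorem 4.1** *Suppose that all treebank trees agree except at $d$ preterminal nodes. Suppose that these nodes have distinct labels $X_1,\dots,X_d$, with rules $X_i\to0$ and $X_i\to1$, and that all these rules occur in $\mathrm{EC}$. Then every global maximum of the held-out likelihood over $\mathcal E$ defines the relative frequency distribution of $\mathrm{HC}$.*

*Proof.* Fix a tree $t_0\in\mathrm{EC}$. For each $i$, give weight one to the rule for $X_i$ that $t_0$ does not use. For each distinct $t\in\mathrm{HC}$, form a fragment of $t_0$ by turning $X_i$ into a site exactly when $t$ differs from $t_0$ there. Give this fragment the relative frequency of $t$. Weights at the remaining labels are irrelevant.

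The resulting distribution is the relative frequency distribution of $\mathrm{HC}$. By Gibbs' inequality, it is the unique maximizer among all mass functions of total mass at most one. □

For example, the uniform distribution on these $2^d$ trees is generated by a PCFG if all node labels are distinct. The hypothesis on $\mathrm{EC}$ then holds with probability at least $1-d2^{1-k}$. When it holds, a new tree receives probability zero with probability at least $1-n2^{-d}$.

### 4.2. The restricted model

From now on, unless stated otherwise,

$$D=\mathcal R\cup\{f\in\mathcal E: h(f)\le r\}.$$

A piece is determined by its root and its sites, so $|D|\le M:=|\mathcal R|+k\ell^{r+1}$.

Regard $p_\pi(t)$ as a polynomial in the weights. Where $L$ is finite, define

$$\gamma(f)=-\frac{\partial L}{\partial\pi(f)},\qquad c(f)=\pi(f)\gamma(f),\qquad \mu_A=\sum_{f\in D_A}c(f).$$

Here $c(f)$ is the average number of uses of $f$ in a posterior derivation of a held-out tree. Hence $\mu_S=1$ and $\mu_A\le\ell$.

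For $0\le\eta\le1$, call $\pi$ *$\eta$-flat* if $L(\pi)$ is finite and

$$\gamma(f)\le e^\eta\quad(f\in D_S),\qquad \gamma(f)\le e^\eta\ell\quad(f\in D\setminus D_S).$$

**Lemma 4.2** *Every local maximum is $0$-flat.*

*Proof.* Let $f\in D_A$, and move the distribution on $D_A$ toward the point mass at $f$. The derivative of $-L$ in this direction is $\gamma(f)-\mu_A$. At a local maximum it cannot be positive. □

### 4.3. Assigning the weights

One step of Inside-Outside with add-one smoothing replaces $\pi$ by

$$\pi^+(f)=\frac{c(f)+1/n}{\mu_A+|D_A|/n}\qquad(f\in D_A).$$

The usual dynamic program computes this step with a number of arithmetic operations polynomial in the sizes of $D$ and $\mathrm{HC}$.

> 1. Split the treebank and form $D$.
> 2. Choose any positive weights $\pi$, and replace $\pi$ by $\pi^+$.
> 3. While $\pi^+(f)>e^{\varepsilon/2}\pi(f)$ for some $f$, replace $\pi$ by $\pi^+$.
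> 4. Return $\pi$.

Figure 1: Inside-Outside with tolerance $0<\varepsilon\le1$.

**Lemma 4.3** *Put $B=\log(n\ell+M)$. Step 3 makes at most $12(n\ell+M)B/\varepsilon^2$ updates, and all returned weights are at least $e^{-B}$. If $M\le\varepsilon n/2$, the output is $\varepsilon$-flat.*

*Proof.* After any update, all weights are at least $e^{-B}$. So after Step 2 the nonnegative quantity

$$\Phi(\pi)=L(\pi)+\frac1n\sum_{f\in D}\log\frac1{\pi(f)}$$

is at most $(\ell+M/n)B$. Let $\psi(x)=x-1-\log x\ge0$. Jensen's inequality, applied to the posterior, gives

$$\Phi(\pi)-\Phi(\pi^+)\ge\sum_f\Big(c(f)+\frac1n\Big)\log\frac{\pi^+(f)}{\pi(f)}=\sum_f\Big(c(f)+\frac1n\Big)\psi\Big(\frac{\pi(f)}{\pi^+(f)}\Big).$$

The equality holds because $\pi$ and $\pi^+$ both sum to one on each $D_A$. Each update in Step 3 therefore lowers $\Phi$ by at least $\psi(e^{-\varepsilon/2})/n\ge\varepsilon^2/(12n)$. This bounds the number of updates.

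On termination, $\gamma(f)\le e^{\varepsilon/2}(\mu_A+M/n)$ for all $f\in D_A$. If $M\le\varepsilon n/2$, this is at most $e^\varepsilon\max\{1,\mu_A\}$. □

## 5. Properties of the Estimator

### 5.1. Every local maximum is good

The main theorem makes no assumption about the origin of the treebank. The only randomness is in the split.

**Theorem 5.1** *Let $n\ge k\ge400\ell^2$. With probability at least $1-e^{-\sqrt k/4}$, the following statements hold for all $\eta\in[0,1]$ and all $\eta$-flat $\pi$. In particular, they hold with $\eta=0$ for all local maxima.*

*(a) If $0<\varepsilon\le1$ and $k\ge(36m\ell^2/\varepsilon^2)^{10r/\varepsilon}$, then every latent grammar $G$ with $m$ states satisfies*

$$L(\pi)\le(1+\varepsilon)L(G)+\varepsilon+\eta.$$

*(b) If $k\ge(K\ell)^{24r}$ and $\pi^*$ is a global maximum over $D$, then*

$$L(\pi)\le19(r+1)^2\big(L(\pi^*)+5k^{-1/24}\big)+\eta.$$

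*Proof.* Put $\varphi=k^{-1/2}$. Call the split *good* if $\mathcal E$ contains every fragment that occurs in at least $\varphi n$ held-out trees.

Let $s(t)$ be the least number of nodes whose deletion from $t$ leaves only components that belong to $\mathcal E$. Let $\bar s$ be its average over $\mathrm{HC}$. If $t$ is derivable from $\mathcal E$, then $s(t)$ is at most the number of cuts in its shortest derivation.

We prove four claims. The first handles the split, the next two bound the loss in terms of $\bar s$, and the last will be used to bound $\bar s$.

**CLAIM 1** The split is good with probability at least $1-e^{-\sqrt k/4}$.

*Proof.* A tree has at most $2^\ell$ pieces, and the treebank has at most $2n$ trees. So at most $2^{\ell+1}/\varphi$ fragments occur in $\varphi n$ or more trees of the whole treebank. Each of them is missed by $\mathrm{EC}$ with probability at most $(1-\varphi/2)^k$. The total failure probability is at most $2^{\ell+1}\sqrt k\,e^{-\sqrt k/2}$, which is at most $e^{-\sqrt k/4}$ when $\sqrt k\ge20\ell$. ◀

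**CLAIM 2** Let $d$ be any derivation of $t$ with blocks in $D$. By merging blocks of $d$, one can obtain a derivation $\bar d$ with blocks in $D$ and at most $2(r+1)s(t)$ cuts.

*Proof.* Choose $s(t)$ nodes as in the definition of $s(t)$, and mark the blocks of $d$ that contain them. In the tree of blocks, also mark the lowest common ancestor of every two marked blocks. The marked set is now closed under this operation and has at most $2s(t)$ members.

Keep the marked blocks, and merge each connected component of unmarked blocks. Every remaining cut touches a marked block, and each block touches at most $r+1$ cuts. This gives the bound on the cuts.

A merged block contains none of the chosen nodes, so it belongs to $\mathcal E$. If it had two sites, these would lead to two marked blocks whose lowest common ancestor lies in the unmarked component, which is impossible. It therefore has at most one site and belongs to $D$. ◀

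**CLAIM 3** For every split, every $\eta$-flat $\pi$, every latent grammar $G$ with $m$ states and every $\theta\in(0,\frac12]$,

$$L(\pi)\le L(G)+2(r+1)\,\bar s\,\log\frac m{\theta^2}+3\theta\ell+\eta.$$

*Proof.* Assume that $L(G)$ is finite. Draw $t$ uniformly from $\mathrm{HC}$, draw $d$ from the posterior of $\pi$, and form $\bar d$ by Claim 2. Let $\nu(f)$ be the expected number of blocks of $\bar d$ equal to $f$. The sum of $\nu$ over $D_S$ is one. Its sum $x$ over $D\setminus D_S$ is the expected number of cuts, so $x\le2(r+1)\bar s$.

Let $f\in D$. For an occurrence $o$ of $f$ in $t$, consider the derivations of $t$ that have $o$ as a block. Let $C_t(o)$ be their total weight with the factor for $o$ omitted. By the product rule,

$$\gamma(f)=\frac1n\sum_{t\in\mathrm{HC}}\sum_o\frac{C_t(o)}{p_\pi(t)}.$$

The posterior probability that $o$ is a *union* of blocks of $d$ is $W_\pi(f)C_t(o)/p_\pi(t)$. Every block of $\bar d$ is such a union. Summing over $o$ and averaging over $t$, we obtain

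$$\nu(f)\le W_\pi(f)\,\gamma(f). \tag{5}$$

The derivations that refine $\bar d$ have total weight $\prod_{f\in\bar d}W_\pi(f)$, so this product is at most $p_\pi(t)$. With (5), it follows that

$$L(\pi)\le\sum_f\nu(f)\log\frac1{W_\pi(f)}\le\sum_f\nu(f)\log\frac{\gamma(f)}{\nu(f)},$$

where the sums run over the fragments with $\nu(f)>0$.

Put $w=G_0$ on $D_S$ and $w=w_G$ elsewhere. Split the last sum as

$$\sum_f\nu\log\frac1w+\sum_f\nu\log\frac1z+\sum_f\nu\log\frac{\gamma wz}{\nu}.$$

The first term is at most $L(G)$, by (3). The second is at most $x\log(1/\theta)+2\theta\ell$, by (2).

For the third term, flatness and (1) show that the sum of $\gamma wz$ is at most $e^\eta$ over $D_S$, and at most $e\ell m$ over the other fragments. By (4), the term is at most

$$\eta+x\log\frac{e\ell m}x=\eta+x\log\frac m\theta+x\log\frac{e\theta\ell}x\le\eta+x\log\frac m\theta+\theta\ell.$$

Adding the three bounds proves the claim. ◀

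**CLAIM 4** Assume that the split is good. From a uniformly chosen $t\in\mathrm{HC}$, select $u$ disjoint pieces outside $\mathcal E$, with at most $u$ sites in total. The pieces and their number may be random. Let $\bar u=\mathbb E u$, and let $w\ge0$ satisfy $\sum_fw(f)z(f)\le a$. Then

$$\mathbb E\sum_{f\text{ selected}}\log\frac1{w(f)}\ \ge\ \bar u\log\frac{\theta^2}{\varphi a}-3\theta\ell.$$

*Proof.* Let $\nu(f)$ now be the expected number of selected copies of $f$. A fragment outside $\mathcal E$ occurs in fewer than $\varphi n$ held-out trees, so $\nu(f)\le\varphi\ell$. By (2) and (4),

$$\begin{aligned}\sum_f\nu\log\frac1w&=\sum_f\nu\log\frac1\nu-\sum_f\nu\log\frac1z-\sum_f\nu\log\frac{wz}\nu\\&\ge\bar u\log\frac1{\varphi\ell}-\bar u\log\frac1\theta-2\theta\ell-\bar u\log\frac a{\bar u}.\end{aligned}$$

Again by (4), $\bar u\log(a/\bar u)\le\bar u\log(a/(\theta\ell))+\theta\ell$. Substituting this proves the claim. ◀

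Assume from here on that the split is good. We obtain pieces for Claim 4 by *peeling* a derivation of $t$. Visit its blocks from the bottom up. The *heap* of a block is its union with the heaps of its children, except those already removed. If the heap is not in $\mathcal E$, remove it.

Peeling partitions $t$ into $u$ removed heaps and possibly one top heap belonging to $\mathcal E$. This partition has at most $u$ cuts, so the removed heaps satisfy the hypothesis of Claim 4.

*Proof of (a).* Peel the derivation whose blocks are single nodes. Deleting the roots of the removed heaps leaves only heaps in $\mathcal E$, so $s(t)\le u$. By (3) and $G_0\le\min\{1,w_G\}$, the probability $G(t)$ is at most the product of $w_G$ over the removed heaps.

Take $\theta=\varepsilon/(6\ell)$ and $\Lambda=\log(m/\theta^2)$. The hypothesis on $k$ gives $\frac12\log k-\Lambda\ge4r\Lambda/\varepsilon$. Claim 4, with $w=w_G$ and $a=m$, now yields

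$$\frac{4r\Lambda}\varepsilon\,\bar s\le L(G)+\frac\varepsilon2.$$

Since $2(r+1)\le4r$, Claim 3 gives

$$L(\pi)\le L(G)+\varepsilon\Big(L(G)+\frac\varepsilon2\Big)+\frac\varepsilon2+\eta,$$

which implies (a).

*Proof of (b).* Draw a derivation from the posterior of $\pi^*$, peel it, and call the resulting partition $d'$. For each removed heap, delete from $t$ the root of its top block and the nodes at that block's sites. The top block belongs to $\mathcal E$ or is a single node, and the child heaps attached to it belong to $\mathcal E$. All remaining components therefore belong to $\mathcal E$, and $s(t)\le(r+1)u$.

The outcome $d'$ can arise only from a derivation that refines it. Thus

$$\mathbb P(d'\mid t)\le\frac{\prod_{f\in d'}W_{\pi^*}(f)}{p_{\pi^*}(t)}. \tag{6}$$

Different derivations of $f$ describe disjoint events in the generative process of $\pi^*$, started from the root label of $f$. So $W_{\pi^*}(f)$ is at most the probability that this process begins with $f$. In particular $W_{\pi^*}\le1$, and $\sum_fW_{\pi^*}(f)z(f)\le K$ by (1).

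The product $\prod_{f\in d'}z(f)$ is a probability distribution on the derivations of $t$. Gibbs' inequality and (2) therefore give

$$\mathbb E\log\frac1{\mathbb P(d'\mid t)}\le\bar u\log\frac1\theta+2\theta\ell.$$

Take logarithms in (6), drop the factor of the top heap if it was not removed, and apply Claim 4 with $w=W_{\pi^*}$ and $a=K$. The result is

$$L(\pi^*)\ge\bar u\log\frac{\theta^3}{\varphi K}-5\theta\ell.$$

Choose $\theta=k^{-1/12}$. Then $\theta^3/(\varphi K)\ge k^{1/6}$ and $\theta\ell\le k^{-1/24}$, so

$$\bar s\log k\le6(r+1)\big(L(\pi^*)+5k^{-1/24}\big). \tag{7}$$

As a latent grammar, $\pi^*$ has $m\le Kk\ell^{r+2}\le k^{9/8}$ states. Hence $\log(m/\theta^2)\le\frac32\log k$. Substituting this and (7) into Claim 3 proves (b). □

### 5.2. Unseen trees

The next theorem is agnostic: the source need not be a grammar.

**Theorem 5.2** *Let $P$ be any distribution on trees over $\mathcal R$ with at most $\ell$ nodes, and draw the treebank trees independently from $P$. Let $0<\varepsilon\le1$, and suppose that*

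$$k\ge(36m\ell^2/\varepsilon^2)^{10r/\varepsilon},\qquad n\ge(M\ell/\varepsilon)^3.$$

*Then, for every choice of positive initial weights and every latent grammar $G$ with $m$ states, the output $\hat\pi$ of Figure 1 satisfies*

$$\mathbb E\,L_P(\hat\pi)\le(1+\varepsilon)L_P(G)+4\varepsilon.$$

*Proof.* By Lemma 4.3, $\hat\pi$ is $\varepsilon$-flat. On a good split, Theorem 5.1(a) gives

$$L(\hat\pi)\le(1+\varepsilon)L(G)+2\varepsilon.$$

On any other split, use Claim 3 with $\bar s\le\ell$ and with $\theta,\Lambda$ as in the proof of (a). It gives the same bound with the additional term $2(r+1)\ell\Lambda\le\varepsilon\ell\log k$. By Claim 1, this term contributes at most $\varepsilon$ to the expectation. Since $\mathbb EL(G)=L_P(G)$, we have

$$\mathbb EL(\hat\pi)\le(1+\varepsilon)L_P(G)+3\varepsilon.$$

It remains to compare $L$ with $L_P$. Condition on $\mathrm{EC}$, and consider all assignments whose weights are at least $e^{-B}$. Their loss on any tree in the support of $P$ lies in $[0,\ell B]$, because $\mathcal R\subseteq D$. Changing every log-weight by at most $1/n$ changes this loss by at most $\ell/n$.

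These assignments have a net of that precision with at most $\lceil nB\rceil^M$ members. The maximal form of Hoeffding's inequality gives

$$\mathbb E\sup_\pi\big(L_P(\pi)-L(\pi)\big)\le\ell B\sqrt{\frac{M\log\lceil nB\rceil}{2n}}+\frac{2\ell}n.$$

Both $B$ and $\log\lceil nB\rceil$ are at most $2\log n$, and $M\ell\le\varepsilon n^{1/3}$. So the right side is at most $\varepsilon\big(2n^{-1/6}\log^{3/2}n+2n^{-2/3}\big)$. This is below $\varepsilon$, since $n\ge k^3\ge144^{30}$. □

Fix $r$ and $\varepsilon$, and take the least admissible $k$ and $n$. By Lemma 4.3, the sample size and the number of arithmetic operations are then polynomial in $m$, $\ell$ and the size of $\mathcal R$.

### 5.3. Consistency

Local maxima are no obstacle to consistency either. Here the tree size need not be bounded.

**Proposition 5.3** *Draw the treebank trees independently from any distribution $P$ on trees over $\mathcal R$, and let $k,n\to\infty$. For every choice of local maxima $\pi$, we have $\sup_t|p_\pi(t)-P(t)|\to0$ in probability.*

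*Proof.* A tree $t\in\mathrm{EC}$ is itself a member of $D_S$. The inequality $\gamma(t)\le\mu_S=1$, from the proof of Lemma 4.2, says that $p_\pi(t)$ is at least the relative frequency of $t$ in $\mathrm{HC}$.

Every finite subset of the support of $P$ lies in $\mathrm{EC}$ with probability tending to one. The law of large numbers then gives $\sum_t\max\{P(t)-p_\pi(t),0\}\to0$ in probability. This sum bounds $\sup_t|p_\pi(t)-P(t)|$, because $p_\pi$ has total mass at most one. □

## 6. Lower Bounds

### 6.1. The worst local maxima

**Theorem 6.1** *Fix $r\ge2$, and let $q\to\infty$ through even integers. For each of the following statements there are treebanks such that, with probability tending to one over a split into equal halves, some strict local maximum $\pi$ satisfies it.*

*(a) Let $Q$ be any integer with $q\le Q\le2^{q/3}$. The treebank has $K=2$, $\ell=2r+2$ and $k=Q^2q/2$, and*

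$$\frac{L(\pi)}{L(G)}\ge1+\frac{(r-1)\log q-(r+1)\log2}{\log(2k)}.$$

*Here $G$ is a latent grammar with $rq+3$ states, whose distribution is also realized by weights on $D$. Moreover, $\pi$ remains a strict local maximum if all fragments of $\mathrm{EC}$ are admitted.*

*(b) The treebank has $K=3$, $\ell=2r^2+2r+1$ and $k\to\infty$. We have $L(\pi)\to\infty$ and $L(\pi)\ge(r^2-o(1))L(\pi^*)$, where $\pi^*$ is a global maximum.*

*Proof.* Let $a,b,v$ range over disjoint terminal alphabets of sizes $N_a,N_b,N_v$. The *comb* of $(a,b,v)$ starts with the rule $Y\to aX$, continues down the right branch with $r$ applications of $X\to XX$, and ends with $X\to b$. These nodes form its *spine*. Each of the $r$ left children is a *leg* $X\to v$.

The treebank has one tree for each triple, containing $j$ copies of its comb.

- For (a), take $j=1$ and rename $Y$ as $S$. Let $N_a=N_b=Q$ and $N_v=q$.
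- For (b), join $j=r$ copies by a top rule $S\to Y\cdots Y$. Let $N_a=1$, $N_b=q$ and $N_v=2^{q/2}$.

The probability that some pair $(a,v)$ or $(a,b)$ is absent from $\mathrm{EC}$ is at most

$$N_aN_v2^{-N_b}+N_aN_b2^{-N_v}=o(1).$$

Assume that none is absent. The *standard blocks* of a tree are its spines, its legs and, in (b), its top rule. All of them are in $D$. Let $\pi$ give them their relative frequencies in $\mathrm{HC}$, separately for each root label.

We claim that $\gamma(f)=0$ for every $f\in D$ with $\pi(f)=0$. Otherwise some held-out tree has a derivation with one block $f$ and all other blocks of positive weight. Blocks of positive weight fit only at their standard positions. So $f$ is a connected union of at least two standard blocks, and there are two cases.

- If $f$ contains a leg, it also contains a spine and displays $a$, $b$ and $v$. It then occurs only in this held-out tree, so $f\notin\mathcal E$.
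- Otherwise we are in (b), and $f$ consists of the top rule and at least one spine. It then has at least $2r-1>r$ sites.

In both cases $f\notin D$, a contradiction. For (a), this argument did not use the bound on sites.

Among assignments with the same support, $\pi$ is the unique minimizer of $L$, by Gibbs' inequality. At $\pi$, the derivative $\gamma$ equals $\mu_A>0$ on the support within each $D_A$, and vanishes off the support. Consider a sufficiently close assignment with some weight off the support. By continuity of $\gamma$, removing that weight and renormalizing strictly lowers its loss. Hence $\pi$ is a strict local maximum.

In $\mathrm{HC}$, each pair $(a,b)$ has relative frequency at most $2/(N_aN_b)$, and each $v$ at most $2/N_v$. Therefore

$$L(\pi)\ge j\log\frac{N_aN_b}2+jr\log\frac{N_v}2.$$

For comparison, turn the $j$ nodes $X\to b$ of a tree into sites. The resulting fragment depends only on $(a,v)$ and lies in $D$. Give these fragments weight $1/(N_aN_v)$, and give the rules $X\to b$ weight $1/N_b$. This assignment has loss

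$$\log(N_aN_v)+j\log N_b.$$

Substituting the parameters proves (b).

In (a), the comparison assignment defines the uniform distribution on the treebank and has loss $\log(2k)$. A latent grammar generates this distribution using one state each for the root, the first binary node and the last spine node, $q$ states for each later binary node, and $q$ states for the legs. This makes $rq+3$ states and proves (a). □

Taking $Q$ to be a fixed power of $q$ shows that, for small fixed $\varepsilon$, the conclusion of Theorem 5.1(a) requires $k\ge m^{\Omega(r/\varepsilon)}$. Part (b) shows that the factor in Theorem 5.1(b) must have order $r^2$.

Now take $Q=q$ in part (a) and admit all fragments. The ratio of the local loss to the global loss is at least $(\ell+2)/6-o(1)$. These trees are binary branching, so Theorem 5.1(b) also applies to them with at most two sites per fragment, and it then gives an absolute constant. Discarding fragments thus removes the very bad local maxima.

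### 6.2. Arbitrary DOP estimators

The exponent of order $1/\varepsilon$ in Theorem 5.2 cannot be avoided by any other way of choosing weights.

**Theorem 6.2** *For each $q\ge2$ there is a latent grammar with $q^2$ states whose distribution $P$, on trees with $q$ nodes, has entropy $H=q\log2+\log q$ and the following property. Take any $N\ge1$ trees from its support, and any weights $\pi$ on their fragments and on $\mathcal R$. With $\lambda=\lceil\log_2(2Nq^2)\rceil$,*

$$L_P(\pi)\ge H+\frac12\Big(\frac q\lambda-1\Big)\log q-\log2.$$

*Proof.* Choose a topic $i\in\{1,\dots,q\}$ and bits $x_1,\dots,x_q$ uniformly and independently. Form a right-branching chain with root $S$ and all other labels $X$, whose $j$-th node emits the terminal $(i,x_j)$. The states of the grammar record the topic and the position. Every available fragment has a single topic.

Call a tree *fresh* if no $\lambda$ consecutive bits of it occur consecutively in any of the $N$ trees. By a union bound, fresh trees have probability $\beta\ge\frac12$. Every derivation of a fresh tree from the available fragments uses at least $J=\lceil q/\lambda\rceil-1$ fragments with root $X$.

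Let $a_i$ and $b_i$ be the total weights of the fragments of topic $i$ with roots $X$ and $S$, respectively. The fresh trees of topic $i$ have mass $\beta/q$ under $P$, and mass at most $b_ia_i^J$ under $p_\pi$. The log-sum inequality gives

$$L_P(\pi)-H\ge\sum_i\frac\beta q\log\frac{\beta}{q\,b_ia_i^J}+(1-\beta)\log(1-\beta).$$

Since $\sum_ia_i=\sum_ib_i=1$, Jensen's inequality bounds the right side below by $\beta J\log q-\log2$. □

For fixed $\varepsilon$ and $q\to\infty$, a loss of at most $(1+\varepsilon)H+4\varepsilon$ therefore requires $N\ge q^{1/(2\varepsilon)-2-o(1)}$.

## 7. Conclusions

The number of substitution sites controls the quality of held-out estimation for DOP. With at most $r\ge2$ sites and a sufficiently large random extraction corpus, the worst-case ratio between local and global loss is $\Theta(r^2)$, up to a vanishing additive term. Against latent grammars of fixed size, the factor tends to one as the extraction corpus grows. With unrestricted fragments, the ratio can grow linearly with the tree size, and the global maximum can reproduce the held-out corpus exactly.

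Shortest derivations, which replace the likelihood in [20], have a different role here. By Claim 3, their average length bounds the excess loss of every local maximum of the likelihood itself. That bound holds for every split and every corpus size.

Our guarantees concern log loss and do not directly bound parsing accuracy. The corpus sizes required by Theorems 5.1 and 5.2 are far beyond those of existing treebanks, and we report no experiments. It remains to be seen how close the local maxima on real treebanks come to the worst case.
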